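\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tN}{\widetilde N}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}

\title{A Converse to Clock-Translation for Probabilistic\\ Hybrid Systems with Strictly Monotone Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clock-translation turns a probabilistic hybrid automaton with solvable variables into a probabilistic timed automaton. We prove a converse. Fix a Lipschitz vector field on a compact box of dimension $n\ge2$, no component of which vanishes, and finitely many constants for rectangular guards and resets. Let $N(k)$ be the size of the smallest partition of the box that preserves maximal reachability probabilities in all tree-shaped automata with at most $k$ modes built from these data. Exactly one of three cases occurs. In the first, $N$ is bounded, and every automaton built from the data is time-abstract bisimilar to a probabilistic timed automaton with $n$ clocks and integer constants. In the second, the variables become clocks after a change of coordinates and of time, the resulting constants have rank $r\ge2$ over $\Q$, and $N(k)=\Theta(k^{n(r-1)})$. In the third, $N$ grows at least exponentially. No analyticity or o-minimality is assumed.
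\end{abstract}

\section{Introduction}

A hybrid system couples variables that follow a differential equation with a discrete controller that reads and resets them. In a probabilistic hybrid automaton (PHA), the outcome of a discrete step is moreover random. The state space is infinite, so exact verification usually goes through a finite abstraction, for which there are two classical constructions~\cite{AHLP}. The region graph~\cite{AD94} allows variables to be reset individually, but they must be clocks. O-minimal automata~\cite{LPS} allow non-linear flows, but every discrete step must reset all variables. Both constructions carry over to PHAs~\cite{KNSS,Spr00,Spr19}.

Clock-translation combines non-linear flows with individual resets. It was introduced by Henzinger, Ho and Wong-Toi~\cite{HHW} and extended to PHAs by Assouramou and Desharnais~\cite{AsD}. It replaces a variable by the time elapsed since its last reset. The variable must be \emph{solvable}: in particular, it must be strictly monotone and follow an equation of its own, $\dot x_i=f_i(x_i)$. This restriction is singled out in~\cite{AsD} as the drawback of the method. One would like to know whether some other exact method does as well for variables that influence each other.

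In this paper, we answer this question for Lipschitz flows with no vanishing component on a compact box. We consider abstractions that, like the region graph, depend on the flow and on the constants but not on the controller. To compare them even when no finite one exists, we count the blocks needed to preserve maximal reachability probabilities in all tree-shaped PHAs with $k$ modes. We show that this number is bounded, polynomial, or at least exponential in $k$, and we characterise each case (Theorem~\ref{thm:main}). In the first two cases, the variables can be replaced by clocks, by one of two extensions of clock-translation. In particular, if a finite exact abstraction exists at all, then the region graph of a timed automaton is one.

As side results, we show that a flow which is not a time change of independent variables falls in the exponential case as soon as the number of constants exceeds an explicit bound, wherever they are placed. If the constants are dense enough, the lower bound even holds for abstractions with any error smaller than~$1$.

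\section{Translation methods for probabilistic hybrid automata}

In this section, we fix the model and describe two ways of replacing variables by clocks. We write $\e_i$ for the $i$-th unit vector of $\R^n$.

\begin{definition}\label{def:plant}
A \emph{plant} $(F,C)$ consists of a box $B=\prod_{i=1}^n[0,M_i]$ with $n\ge2$ and $M_i>0$, a Lipschitz map $F:B\to(0,\infty)^n$, and finite sets of \emph{thresholds} $C_i$ with $\{0,M_i\}\subseteq C_i\subseteq[0,M_i]$.
\end{definition}

Translating and reflecting coordinates brings to this form any Lipschitz field with no vanishing component on a compact box. We fix bounds $0<\alpha\le F_i\le\omega$ and put $\rho=\omega/\alpha$. A \emph{rectangle} is a product of intervals, open or closed at each end, whose endpoints are thresholds.

\begin{definition}
A \emph{PHA over} $(F,C)$ has a finite set $V$ of modes, some of which are \emph{targets}. Each mode has the flow $\dot x=F(x)$, a rectangle as invariant, and finitely many edges. An edge consists of a rectangle, its guard, and a probability distribution on $V\times\prod_i(C_i\cup\{*\})$. The elements of the support are its \emph{outcomes}.
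\end{definition}

An outcome gives the next mode and the new values of the variables. As in~\cite{AsD}, a star means that a variable keeps its value. A scheduler repeatedly lets the state follow the flow inside the invariant for some time $t\ge0$, and then takes an edge whose guard holds and whose outcomes satisfy the invariants of their modes. It may also stop. The \emph{value} of a state is the supremum, over schedulers, of the probability of visiting a target. It is $0$ outside the invariant. When $F=(1,\dots,1)$, we speak of a probabilistic timed automaton (PTA).

A \emph{time-abstract bisimulation} relates states with the same target status, in such a way that each can match the moves of the other. A delay is matched by a delay of any duration that leads to a related state. An edge is matched by an edge whose outcomes have the same probabilities and lead to related states. Related states have the same value.

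\begin{definition}
A PHA is a \emph{tree} if its modes, with one arc for each outcome of each edge, form a rooted tree. Its value at $x\in B$ is the value of $x$ in the root mode. We let $N(k)$ be the least size of a partition of $B$ such that every tree with at most $k$ modes has constant value on each block. We define $\tN(k)\le N(k)$ in the same way, asking only that any two values on a block differ by less than $1/k$.
\end{definition}

Both functions are non-decreasing. The values of any PHA are limits of the values of its finite unfoldings. Hence $N$ is bounded if and only if a single finite partition preserves the values of all PHAs over the plant.

\begin{example}\label{ex:plants}
We follow two plants. The \emph{thermostat} is the heating mode $\dot x_1=5-x_1$ of~\cite{HHW,AsD} on $[1,3]$, with thresholds $1,2,3$, together with a timer $\dot x_2=1$ with thresholds $0,1$. The \emph{two rooms} exchange heat while being heated:
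\[
\dot x_1=5-x_1+\tfrac12(x_2-x_1),\qquad \dot x_2=5-x_2+\tfrac12(x_1-x_2),\qquad x\in[1,3]^2 .
\]
\end{example}

\subsection{Clock-translation up to a change of time}

Values do not depend on the speed at which trajectories are travelled. So the variables need only be independent up to a common factor.

\begin{definition}
The flow $F$ is \emph{separable} if $F_i(x)=\lambda(x)f_i(x_i)$ for positive continuous functions $\lambda,f_1,\dots,f_n$. Its \emph{clock coordinates} are $y_i(x_i)=\int_0^{x_i}du/f_i(u)$. The \emph{rank} of the plant is the dimension of the $\Q$-vector space spanned by the numbers $y_i(c)$, for $1\le i\le n$ and $c\in C_i$.
\end{definition}

Since $n\ge2$, the $f_i$ are unique up to a common constant factor, so the rank is well defined.

\begin{example}
The thermostat is separable. Its non-zero thresholds become $\ln\frac43$, $\ln2$ and $1$, so its rank is $3$. The Lotka--Volterra flow $\dot x_1=x_1(1-x_2)$, $\dot x_2=x_2(x_1-1)$ is not solvable, but it is separable on every box where no component vanishes. The two rooms are not separable. Indeed, $F_1/F_2$ takes the values $1,\frac15,\frac95,\frac37$ at $(1,1),(3,1),(1,2),(3,2)$, and $1\cdot\frac37\ne\frac15\cdot\frac95$.
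\end{example}

\begin{theorem}\label{thm:sep}
If $F$ is separable and the plant has rank $r$, then every PHA over it is time-abstract bisimilar to the PTA obtained by replacing each threshold $c\in C_i$ by $y_i(c)$. Moreover $N(k)=O(k^{n(r-1)})$.
\end{theorem}

\begin{proof}
We have $\dot y_i=\lambda$ for all $i$, so trajectories are segments of direction $(1,\dots,1)$ in clock coordinates. This proves the first claim, and we may assume $F=(1,\dots,1)$.

In a tree with at most $k$ modes, a scheduler selects a subtree and a firing time for each of its edges. The value at $y$ depends only on which subtrees are feasible from $y$. Feasibility is a system of difference constraints between the firing times and the parameters $0,-y_1,\dots,-y_n$, in which every constant is a difference of two thresholds. (Invariants are convex, so they are checked on entry and exit.) The firing times are eliminated by adding constraints along simple paths and cycles. What remains are comparisons of some $y_i$ or $y_i-y_j$ with signed sums of $O(k)$ thresholds.

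The thresholds generate a free abelian group of rank $r$. In a basis of this group, these sums have coordinates $O(k)$. Only sums in a fixed bounded interval matter, and there $r-1$ coordinates leave $O(1)$ choices for the last one. We thus get $O(k^{r-1})$ hyperplanes, independent of the tree. They cut $B$ into $O(k^{n(r-1)})$ faces, and all values are constant on each face.
\end{proof}

\subsection{Rank-translation}

The second method constrains the flow only on finitely many hypersurfaces. A \emph{grid} $D$ consists of finite sets $D_i\supseteq C_i$, enumerated as $0=d_i(0)<\dots<d_i(m_i)=M_i$.

\begin{definition}
The flow $F$ is \emph{synchronised} on $D$ if the following holds for all $i\ne j$ and every cell $Q=[d_i(p),d_i(p+1)]\times[d_j(q),d_j(q+1)]$. There is a $C^1$ curve $x_j=\gamma_Q(x_i)$ in $Q$, from its lower corner to its upper corner, such that $(F_i(x),F_j(x))$ is tangent to the curve at every $x\in B$ for which $(x_i,x_j)$ lies on it. The \emph{rank-translation} of a PHA is the PTA obtained by replacing each variable $x_i$ by a clock $y_i\in[0,m_i]$ and each constant $d_i(p)$ by $p$.
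\end{definition}

\begin{example}
With thresholds $\{1,3\}$, the two rooms are synchronised, since the diagonal is a trajectory. A separable plant of rank $1$ is synchronised on the grid formed, in clock coordinates, by the multiples of a common divisor of its thresholds.
\end{example}

\begin{theorem}\label{thm:rank}
If $F$ is synchronised on a grid, then every PHA over the plant is time-abstract bisimilar to its rank-translation, and $N$ is bounded.
\end{theorem}

\begin{proof}
Each $\gamma_Q$ is strictly increasing because $F$ is positive. While $(x_i,x_j)\in Q$, the quantity $w=x_j-\gamma_Q(x_i)$ satisfies $\dot w=F_j(x)-\gamma_Q'(x_i)F_i(x)$. This expression vanishes if $x_j$ is replaced by $\gamma_Q(x_i)$, so $|\dot w|=O(|w|)$. Hence the sign of $w$ is constant along a trajectory in $Q$.

Write $x\approx y$ if
\begin{enumerate}
\item[(i)] $x_i$ compares with $d_i(p)$ as $y_i$ compares with $p$, for all $i$ and $p$;
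\item[(ii)] if $i\ne j$ and $(x_i,x_j)$ is interior to the cell $Q$ of indices $(p,q)$, then $x_j-\gamma_Q(x_i)$ has the sign of $(y_j-q)-(y_i-p)$.
\end{enumerate}
Related points satisfy corresponding rectangles, and they remain related under every outcome.

It remains to match delays. If some $x_i=M_i$, neither side can let time pass. Otherwise $x$ lies in a half-open box $\prod_i[d_i(p_i),d_i(p_i+1))$, and $y$ lies in the corresponding unit box. Since the curves join corners, the signs in (ii) agree for all pairs $i\neq j$. They are constant until the trajectories leave these boxes. So any two points reached after a positive delay and before the exit are related. At the exit, $x_i$ is at its upper end if and only if $x_j-\gamma_Q(x_i)\le0$ for all $j\ne i$, and the same rule holds for $y$. So the exit points are related. A delay crosses finitely many boxes, and we conclude by induction.

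Finally, every $x$ is related to some $y$. To see this, let time pass from $x$, resetting each $x_h$ to $0$ when it reaches $M_h$. Order the coordinates $x_i\notin D_i$ by the time at which they first reach $D_i$. The signs in (ii) agree with this order, so we can choose the fractional parts of $y$ accordingly. Conditions (i) and (ii) distinguish only finitely many types of points $x$, and points of the same type have the same values.
\end{proof}

For a fixed synchronised plant, the values of PHAs with rational probabilities can therefore be computed on a region graph~\cite{KNSS}.

\section{Analysis of exact abstractions}

In this section, we prove that every plant not covered by these two methods needs abstractions of exponential size.

\begin{theorem}\label{thm:main}
For every plant $(F,C)$, exactly one of the following holds.
\begin{enumerate}
\item $F$ is synchronised on a grid, and $N$ is bounded.
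\item $F$ is separable, the plant has rank $r\ge2$, and $N(k)=\Theta(k^{n(r-1)})$.
\item There is $c>0$ such that $N(k)\ge\tN(k)\ge2^{ck}$ for all large $k$.
\end{enumerate}
\end{theorem}

The proof studies the points of each axis that trees can detect, which we call cuts. We view the axis as a circle, on which the other variables induce return maps, and these maps pull cuts back to cuts. If there are finitely many cuts, the return maps rotate them, and this forces synchronisation. If there are infinitely many but their number grows slowly, their limiting distribution is a clock coordinate.

\subsection{Schedules}

From now on, ``reset'' means reset to $0$. A \emph{schedule} for $x_h$ is a sequence of \emph{peaks} $b_{h,1},b_{h,2},\ldots\in[0,M_h]$, all but finitely many equal to $M_h$. It prescribes that $x_h$ be reset for the $l$-th time when it reaches $b_{h,l}$. Put $S_l=b_{h,1}+\dots+b_{h,l}$ and $S_0=0$. The \emph{profile} of the schedule is given by $\sigma_h(u)=u-S_l$ for $S_l\le u<S_{l+1}$. It is the value of $x_h$ after a total distance $u$ has been travelled.

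Fix a variable $x_i$ and put $\sigma_i(u)=u\bmod M_i$ for $u\in\R$. Given schedules for the other variables, the \emph{run from} $s\in\R$ is the Lipschitz function $u$ such that, almost everywhere,
\begin{equation}\label{eq:run}
\dot u=F(\sigma_1(u_1),\dots,\sigma_n(u_n)),\qquad u(0)=s\,\e_i .
\end{equation}
Its state is $x_h=\sigma_h(u_h)$. Each $u_h$ has speed in $[\alpha,\omega]$, so there are finitely many resets in bounded time. Between resets, \eqref{eq:run} is a Lipschitz equation. Solutions therefore exist and are unique, both forwards and backwards in time.

The same is true if some profiles are \emph{frozen}, that is, replaced by $0$ from some $S_l$ on. A frozen profile is the limit in $L^1_{\mathrm{loc}}$ of ordinary ones: insert $m^2$ peaks equal to $1/m$ after the $l$-th peak. Frozen profiles will be used only in Section~\ref{sec:finite}.

\begin{lemma}\label{lem:cont}
If $s^m\to s$ and $\sigma_h^m\to\sigma_h$ in $L^1_{\mathrm{loc}}$ for all $h$, then the corresponding runs converge uniformly on bounded intervals of time.
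\end{lemma}

\begin{proof}
The runs $u^m$ are uniformly Lipschitz. Let $u$ be the limit of a subsequence. Since $\dot u^m_h\ge\alpha$, a change of variable gives $\sigma_h^m(u_h^m)-\sigma_h(u_h^m)\to0$ in $L^1_{\mathrm{loc}}$. Since $u_h$ is strictly increasing, $\sigma_h(u_h^m(t))\to\sigma_h(u_h(t))$ outside a discrete set of times. So $u$ satisfies the integral form of \eqref{eq:run}, and uniqueness concludes.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $J$ be a set of indices with $i\notin J$. Fix $s$ and the schedules outside $J\cup\{i\}$. Let $w\ge s+\rho\max_hM_h$, and let $z_h\in(0,M_h)$ for $h\in J$. There are schedules for $J$ such that, at the time when $u_i=w$, each $x_h$ with $h\in J$ equals $z_h$ and is not being reset.
\end{lemma}

\begin{proof}
For $c\in[0,\rho(w-s)]^J$, give $x_h$ the schedule $(c_h\bmod M_h,M_h,M_h,\dots)$. Its profile depends continuously on $c_h$ in $L^1_{\mathrm{loc}}$, and it equals $u-c_h$ on $[c_h,c_h+M_h)$. When $u_i=w$, we have $M_h\le u_h\le\rho(w-s)$. By Lemma~\ref{lem:cont}, the map $c\mapsto(u_h-z_h)_{h\in J}$, evaluated at that time, is a continuous map of the cube into itself. A fixed point, given by Brouwer's theorem, yields the schedules.
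\end{proof}

Given schedules, an index $j\ne i$ and a number $a\ge0$, the \emph{return map} $g:\R\to\R$ on $x_i$ sends $s$ to the value of $u_i$ at the time when $u_j=a$. It satisfies $g(s+M_i)=g(s)+M_i$. By Lemma~\ref{lem:cont}, it is jointly continuous in $s$, in $a$ and in any finite number of peaks. If $n=2$, it is injective, by backward uniqueness. If $n\ge3$, it need not be.

For any continuous $g$ with $g(s+M_i)=g(s)+M_i$, we define
\[
\up_g(v)=\max\{s\mid g(s)\le v\},\qquad \low_g(v)=\min\{s\mid g(s)\ge v\}.
\]
Then $g(\up_g(v))=g(\low_g(v))=v$. Both maps are therefore strictly increasing, and they commute with translation by $M_i$.

\subsection{Tests and cuts}

\begin{definition}
\emph{Tests} on $x_i$ are non-empty subsets of $[0,M_i]$. They are defined inductively, together with probes and costs.
\begin{itemize}
\item For $c\in C_i$, the sets $\{c\}$ and $[0,c]$ are \emph{basic} tests, of cost $1$.
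\item A \emph{probe} is a non-empty finite sequence of steps. A step consists of finitely many conditions $x_h\in Z$, where $Z$ is a test on $x_h$, and of a set of variables. A point \emph{passes} the probe if, starting from it, one can perform each step in turn: let some time $t\ge0$ elapse in $B$, satisfy the conditions, and reset the listed variables. The cost of the probe is its number of steps plus the sum of the costs of its conditions.
\item The set of all $s$ such that $s\,\e_i$ passes a given probe is, if non-empty, a test on $x_i$ with the cost of that probe.
\end{itemize}
When $n=2$, we admit only singletons as tests.
\end{definition}

Tests are compact, since delays are bounded and conditions are closed. There are finitely many tests of each cost. Let $Z$ be a test on $x_i$. Consider the probe that resets all other variables $1+\lceil\rho\max_hM_h/\min_hM_h\rceil$ times and then asks for $x_i\in Z$. Then
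\begin{equation}\label{eq:below}
x\text{ passes this probe if and only if }x_i\le\max Z .
\end{equation}
So for $n\ge3$, the interval $[0,\max Z]$ is a test. A non-empty intersection of two tests on $x_i$ is also a test: use one step with both conditions, and forbid a delay by a condition $x_j=0$ with $j\ne i$.

We define the \emph{upper} and \emph{lower cuts} of cost $k$ by
\[
U_i^k=\{\max Z\}+M_i\Z,\qquad L_i^k=\{\min Z\}+M_i\Z,
\]
where $Z$ ranges over the tests on $x_i$ of cost at most $k$. We write $U_i$ and $L_i$ for their unions over $k$. Cardinalities of these sets are always counted modulo $M_i$. For $n=2$, we have $U_i^k=L_i^k$.

\begin{lemma}\label{lem:tree}
For every probe of cost at most $k$, there is a tree with at most $2k$ modes whose value is $1$ at the points that pass the probe and at most $1-1/k$ elsewhere. Consequently $|U_i^k|$ and $|L_i^k|$ are at most $|C_i|+\tN(2k)$.
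\end{lemma}

\begin{proof}
Take one mode for each step and a final target mode, all with invariant $B$. The mode of a step has a single edge, guarded by its basic conditions. One outcome performs the resets of the step and continues. For each other condition $x_h\in Z$, a further outcome resets all variables except $x_h$ and enters a copy of the tree of the probe that defines $Z$. By induction, there are at most $2k$ modes and at most $k$ leaves, and the leaves are the targets. Choose the probabilities so that all leaves have equal weight. A scheduler can reach all the leaves if and only if the initial point passes the probe. This proves the first claim.

In a partition that realises $\tN(2k)$, every non-basic test of cost at most $k$ is thus the trace on the axis of a union of blocks. Its maximum is the supremum of the trace of one block, and similarly for its minimum.
\end{proof}

An \emph{experiment} on $x_i$ consists of tests $Z_{h,l}$ on $x_h$, for $h\ne i$ and $l\ge1$, all but finitely many equal to $\{M_h\}$, and of a distinguished pair $(j,l_0)$ with $j\neq i$. For $b\in\prod Z_{h,l}$, let $g_b$ be the return map with peaks $b$, index $j$ and $a=b_{j,1}+\dots+b_{j,l_0}$. The maps $g^-=\min_bg_b$ and $g^+=\max_bg_b$ are continuous.

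\begin{lemma}\label{lem:pull}
For every experiment there is a constant $K$ such that, for all $k$,
\[
\up_{g^-}(U_i^k)\subseteq U_i^{k+K}\qquad\text{and}\qquad\low_{g^+}(L_i^k)\subseteq L_i^{k+K}.
\]
\end{lemma}

\begin{proof}
Let $v=\max Z+wM_i$, where $Z$ has cost at most $k$ and $w\in\Z$, and let $s^*=\up_{g^-}(v)$. Multiples of $M_i$ are cuts of cost $1$. So after a translation we may assume $0<s^*<M_i$, and then $w\ge0$. Choose $b$ with $g_b(s^*)=v$, and follow the run from $s^*$ until $u_i=v$.

We build a probe with one step for each reset of this run, in order. We include the first $w$ resets of $x_i$, the first $l_0-1$ resets of $x_j$, and all resets of the remaining variables. A reset of $x_i$ has the condition $x_i=M_i$. The $l$-th reset of any other $x_h$ has the condition $x_h\in Z_{h,l}$. A last step has the conditions
\[
x_i\in Z,\qquad x_j\in Z_{j,l_0},\qquad x_h\in[0,\max Z_{h,l_h+1}]\quad(h\ne i,j),
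\]
where $l_h$ is the number of resets of $x_h$. The duration of the run, and hence the number of steps, is bounded in terms of the experiment alone. As $Z$ occurs once, the cost is at most $k+K$.

The point $s^*\e_i$ passes this probe. Suppose that $s\,\e_i$ passes it. The execution is an initial part of the run from $s$ for some $b'\in\prod Z_{h,l}$: take the observed peaks, the final value of $x_j$ as $b'_{j,l_0}$, and $\max Z_{h,l}$ for all later peaks. Therefore
\[
g^-(s)\le g_{b'}(s)\le wM_i+\max Z=v,
\]
and $s\le s^*$. So $s^*$ is the maximum of the set defined by the probe. If $n=2$, then $b'=b$ and $g_b(s)=v$, so this set is the singleton $\{s^*\}$, as required.

For $v=\min Z+wM_i$ and $s^*=\low_{g^+}(v)$, the same construction gives $g^+(s)\ge g_{b'}(s)\ge v$, and so $s\ge s^*$.
\end{proof}

We shall often use the following experiments. Fix $j\ne i$ and an integer $P\ge0$. Consider the runs from $s$ in which $x_j$ is reset only at $M_j$, while each third variable $x_h$ has $P$ arbitrary peaks followed by peaks $M_h$. Let $G^-_{ij}(s,a)$ and $G^+_{ij}(s,a)$ be the least and the greatest value of $u_i$ at the time when $u_j=a$. For $P=0$ they coincide.

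Let $a=(l_0-1)M_j+\min Z\ge0$ be a lower cut of $x_j$. Then $G^-_{ij}(\cdot,a)$ is the map $g^-$ of an experiment. Indeed, take $Z_{j,l_0}=Z$, take $Z_{h,l}=[0,M_h]$ for third variables and $l\le P$, and note that $g_b$ increases with $b_{j,l_0}$. Likewise, if $a\ge0$ is an upper cut of $x_j$, then $G^+_{ij}(\cdot,a)$ is the map $g^+$ of an experiment.

\subsection{Finitely many cuts}\label{sec:finite}

\begin{proposition}\label{prop:finite}
If all the sets $U_i$ and $L_i$ are finite, then $F$ is synchronised on a grid.
\end{proposition}

\begin{proof}
\emph{Step 1: return maps shift the cuts.} For any experiment, $\up_{g^-}$ is a strictly increasing map of $U_i$ into itself that commutes with translation by $M_i$. It therefore shifts the ordered set $U_i$ by a fixed number of places, and $g^-$ acts on $U_i$ as the inverse shift. In the same way, $g^+$ acts on $L_i$ as a shift.

\emph{Step 2: upper and lower cuts coincide.} Fix $i\ne j$ and $P$. The functions $G^-_{ij}(0,\cdot)$ and $G^+_{ji}(0,\cdot)$ refer to the same runs from the origin. Each run gives an increasing bijection $u_j\mapsto u_i$ of $[0,\infty)$. The first function is the minimum of these bijections, and the second is the maximum of their inverses. So the two functions are inverse to each other. As $0$ is a cut of both kinds, Step~1 shows that the first sends $L_j\cap[0,\infty)$ into $U_i$, and that the second sends $U_i\cap[0,\infty)$ into $L_j$. Hence
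\begin{equation}\label{eq:iso}
G^-_{ij}(0,\cdot)\text{ restricts to the increasing bijection }L_j\cap[0,\infty)\to U_i\cap[0,\infty).
\end{equation}

For $P=0$ there is a single run from the origin, the same for all pairs $i,j$. By \eqref{eq:iso}, the times at which $u_j\in L_j$ are the times at which $u_i\in U_i$. If $n\ge3$, take distinct $i,j,h$. Along this run,
\[
u_i\in U_i\iff u_j\in L_j\iff u_h\in U_h\iff u_i\in L_i .
\]
So $U_i=L_i$. For $n=2$ this holds by definition. Enumerate this set increasingly as $(d_i(p))_{p\in\Z}$, with $d_i(0)=0$ and $d_i(m_i)=M_i$. Its points in $[0,M_i]$ include the thresholds and define our grid.

\emph{Step 3: ties are preserved.} By \eqref{eq:iso} for $(i,j)$ and for $(j,i)$, we have $G^\pm_{ij}(0,d_j(q))=d_i(q)$ for $q\ge0$. By Step~1, it follows that $G^\pm_{ij}(d_i(p),d_j(q))=d_i(p+q)$ for all $p$. Since $P$ is arbitrary, we obtain the following. If $x_j$ is reset only at $M_j$, the run from $d_i(p)$ passes through the points
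\begin{equation}\label{eq:tie}
(u_i,u_j)=(d_i(p+q),d_j(q)),\qquad q\ge0,
\end{equation}
whatever the schedules of the third variables. By Lemma~\ref{lem:cont}, this remains true if their profiles are frozen.

\emph{Step 4: the curves.} Let $Q$ be the cell of indices $(p,q)$, and consider such runs from $d_i(p-q)$. By \eqref{eq:tie}, each of them crosses $Q$ from corner to corner while $u_i$ goes from $d_i(p+\nu m_im_j)$ to the next cut, for every integer $\nu\ge0$. Freezing the third variables from the start shows that the equation
\begin{equation}\label{eq:planar}
\frac{dx_j}{dx_i}=\frac{F_j}{F_i}(x_i\e_i+x_j\e_j)
\end{equation}
has a solution $\gamma_Q$ that joins the two corners.

At any moment of any such crossing, we may reset and freeze the third variables. From then on $(x_i,x_j)$ follows \eqref{eq:planar}, and by Step~3 it still reaches the upper corner. By backward uniqueness, it was on the graph of $\gamma_Q$. Thus all these crossings follow that graph.

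Now let $x$ be an interior point of $B$ with $(x_i,x_j)$ on the graph and interior to $Q$. By Lemma~\ref{lem:steer}, applied to the third variables and a large $\nu$, one of these crossings passes through $x$ at a time without resets. So $(F_i(x),F_j(x))$ is tangent to the graph. By continuity, this holds at all points of $B$ above the graph.
\end{proof}

\subsection{Infinitely many cuts}

A \emph{gauge} on $x_i$ is a non-decreasing function $\varphi:\R\to\R$ with $\varphi(0)=0$ and $\varphi(v+M_i)=\varphi(v)+1$. A map $\psi$ \emph{preserves} $\varphi$ if $\varphi\circ\psi-\varphi$ is constant. A sequence $(a_k)$ \emph{grows slowly} if $\liminf_k\frac1k\log a_k=0$. The next lemma adapts Plante's averaging argument for foliations~\cite{Plante}.

\begin{lemma}\label{lem:gauge}
If $|U_i^k|$ grows slowly, there is a gauge that is constant on every interval disjoint from $U_i$ and is preserved by $\up_{g^-}$ for every experiment on $x_i$. The same holds for $L_i$ and $\low_{g^+}$.
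\end{lemma}

\begin{proof}
For every $m$ there is $k_m$ with $|U_i^{k_m+m}|\le(1+\frac1m)|U_i^{k_m}|$, since otherwise the growth would be exponential. Let $\varphi_m$ be the gauge whose increment from $v$ to $v'$ is the number of points of $U_i^{k_m}$ in $(v,v']$, divided by $|U_i^{k_m}|$. By Helly's selection theorem, a subsequence converges at every point to a gauge $\varphi$. It is constant on intervals disjoint from $U_i$.

Let $\psi=\up_{g^-}$, let $K$ be given by Lemma~\ref{lem:pull}, and let $v<v'\le v+M_i$. The map $\psi$ injects $U_i^{k_m}\cap(v,v']$ into $U_i^{k_m+K}\cap(\psi(v),\psi(v')]$, and the last interval has length at most $M_i$. For $m\ge K$, this gives
\[
\varphi_m(v')-\varphi_m(v)\le\varphi_m(\psi(v'))-\varphi_m(\psi(v))+\tfrac1m .
\]
So $\varphi\circ\psi-\varphi$ is non-decreasing. Being periodic, it is constant. The proof for $L_i$ is identical.
\end{proof}

\begin{lemma}\label{lem:lip}
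Take $P=0$, $a\ge0$ and $0<\eta\le M_i/\rho$. Let $g=G^\pm_{ij}(\cdot,a)$ and $g'=G^\pm_{ij}(\cdot,a+\eta)$. Suppose that a gauge $\varphi$ is preserved by $\up_g$ and $\up_{g'}$, or by $\low_g$ and $\low_{g'}$. Then for all $v$ and all $\ell>0$,
\[
\frac{\lfloor\ell/(\rho\eta)\rfloor}{\lceil\rho M_i/\eta\rceil}\;\le\;\varphi(v+\ell)-\varphi(v)\;\le\;\frac{\lceil\rho\ell/\eta\rceil}{\lfloor M_i/(\rho\eta)\rfloor}.
\]
As $\eta\to0$, these bounds tend to $\ell/(\rho^2M_i)$ and $\rho^2\ell/M_i$.
\end{lemma}

\begin{proof}
The bounds on speeds give $g+\eta/\rho\le g'\le g+\rho\eta$. Hence
\[
\up_g(v-\rho\eta)\le\up_{g'}(v)\le\up_g(v-\eta/\rho),
\]
and the same holds for $\low$. Applying $\varphi$, we find a constant $\Delta$ such that, for all $v$,
\[
\varphi(v)-\varphi(v-\eta/\rho)\le\Delta\le\varphi(v)-\varphi(v-\rho\eta).
\]
The increment of $\varphi$ over a length $\ell$ thus lies between $\Delta\lfloor\ell/(\rho\eta)\rfloor$ and $\Delta\lceil\rho\ell/\eta\rceil$. For $\ell=M_i$ the increment is $1$, which bounds $\Delta$ on both sides.
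\end{proof}

\begin{lemma}\label{lem:sep}
Suppose that for each $i$ there are gauges $\varphi_i^m$ with the following two properties. They converge uniformly to a bi-Lipschitz gauge $\varphi_i$. Every return map on $x_i$ is a uniform limit of continuous maps $g_m$, commuting with translation by $M_i$, such that $\up_{g_m}$ preserves $\varphi_i^m$. Then $F$ is separable.
\end{lemma}

\begin{proof}
Let $g=\lim g_m$ be a return map, and write $\varphi_i^m\circ\up_{g_m}=\varphi_i^m-\tau_m$. The $\tau_m$ are bounded, so along a subsequence they tend to some $\tau$. Then $\up_{g_m}(v)$ tends to $\psi(v)=\varphi_i^{-1}(\varphi_i(v)-\tau)$, and so $g(\psi(v))=v$. As $\psi$ is a bijection, $g=\psi^{-1}$. Thus every return map on $x_i$ preserves $\varphi_i$.

Fix $i$ and interior values $z=(z_j)_{j\ne i}$. By Lemma~\ref{lem:steer}, there are schedules for which the run from $0$ has $x_j=z_j$ for all $j\ne i$, at a time when none of these variables is reset. Let $a_j$ be the value of $u_j$ at that time. Since return maps preserve $\varphi_i$, there are strictly increasing functions $\Theta_j$ such that, for these schedules and every $s$, the run from $s$ satisfies
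\begin{equation}\label{eq:phase}
\varphi_i(u_i)=\varphi_i(s)+\Theta_j(u_j)\qquad(j\ne i).
\end{equation}
The numbers $\Theta_j(a_j)$ have a common value $\theta$. Given $\xi\in(0,M_i)$, choose $s$ with $\varphi_i(s)=\varphi_i(\xi)-\theta$. By \eqref{eq:phase}, the run from $s$ has $u_j=a_j$ for all $j\neq i$ when $u_i=\xi$. So it passes through the point $(\xi,z)$ without a reset. If $\varphi_i$ is differentiable at $\xi$, differentiating \eqref{eq:phase} gives
\[
\Theta_j'(a_j)=\varphi_i'(\xi)\,\frac{F_i}{F_j}(\xi,z).
\]
The left side does not depend on $\xi$. Hence $1/\varphi_i'$ agrees almost everywhere with a positive continuous function $f_i$ on $[0,M_i]$. By continuity, $F_i/(f_iF_j)$ is independent of $x_i$ on all of $B$, for every $j\ne i$.

Put $W_{ij}=(F_i/f_i)/(F_j/f_j)$. This function does not depend on $x_i$. It does not depend on $x_j$, since $W_{ij}=1/W_{ji}$. It does not depend on a third variable $x_h$, since $W_{ij}=W_{hj}/W_{hi}$. So it is constant. After rescaling the $f_i$, the quotient $F_i/f_i$ is the same function $\lambda$ for all $i$.
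\end{proof}

\begin{proposition}\label{prop:infinite}
If all the sequences $|U_i^k|$ and $|L_i^k|$ grow slowly and some $U_j$ or $L_j$ is infinite, then $F$ is separable.
\end{proposition}

\begin{proof}
Suppose that $L_j$ is infinite, and let $i\ne j$. There are non-negative $a,a+\eta\in L_j$ with $\eta>0$ arbitrarily small. By Lemma~\ref{lem:lip}, the gauge $\varphi_i$ that Lemma~\ref{lem:gauge} associates with $U_i$ is bi-Lipschitz. In particular, $U_i$ is dense. In the same way, if $U_j$ is infinite, then $L_i$ is dense for all $i\ne j$.

We apply these two implications repeatedly, using a third index if $n\ge3$ and the equality $U_i=L_i$ if $n=2$. It follows that all $U_i$ and $L_i$ are dense and that all $\varphi_i$ are bi-Lipschitz.

Every non-empty open subinterval of $[0,M_h]$ now contains a test. For $n=2$ this is density. For $n\ge3$, choose tests $Z,Z'$ with $\min Z\le\max Z'$, both numbers in the subinterval, and take $Z\cap[0,\max Z']$.

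Let $g$ be a return map on $x_i$. Shortening one peak of $x_j$ does not change $g$ and lets us assume $a=b_{j,1}+\dots+b_{j,l_0}$. Replace each of the finitely many peaks $b_{h,l}\ne M_h$ by a test within distance $1/m$ of it. This defines an experiment, and its map $g^-$ tends uniformly to $g$ as $m\to\infty$. So Lemma~\ref{lem:sep} applies, with $\varphi_i^m=\varphi_i$.
\end{proof}

\subsection{The trichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that case~3 fails. Since $\tN$ is non-decreasing, Lemma~\ref{lem:tree} shows that all $|U_i^k|$ and $|L_i^k|$ grow slowly. By Propositions~\ref{prop:finite} and~\ref{prop:infinite}, $F$ is synchronised or separable. If it is synchronised, which includes separable plants of rank $1$, Theorem~\ref{thm:rank} gives case~1.

Let $F$ be separable with rank $r\ge2$. Theorem~\ref{thm:sep} gives the upper bound of case~2. For the lower bound, we pass to clock coordinates and assume $F=(1,\dots,1)$, so that $G^\pm_{ij}(s,a)=s+a$. Fix $i$. By Lemma~\ref{lem:pull}, subtracting a fixed non-negative $a\in L_j$, with $j\ne i$, sends $U_i^k$ into $U_i^{k+K}$. Likewise, subtracting a threshold of $x_i$ sends $L_j$ into itself. So the $\Q$-span of the non-negative elements of $\bigcup_{j\ne i}L_j$ contains all thresholds. We can therefore choose $r-1$ such elements $a_1,\dots,a_{r-1}$ that are, together with $M_i$, linearly independent over $\Q$.

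The points $-\sum_\nu k_\nu a_\nu$, for integers $0\le k_\nu\le k$, are upper cuts of cost $O(k)$, and they are distinct modulo $M_i$. We do this for every $i$. By \eqref{eq:below} and Lemma~\ref{lem:tree}, trees with $O(k)$ modes distinguish $\Omega(k^{n(r-1)})$ points of $B$.

Finally, the three rates of growth exclude each other.
\end{proof}

The bounded case can also be stated for a single automaton. The \emph{free automaton} of the plant has one mode, with invariant $B$. It has an action that resets $x_i$, for each $i$. For each rectangle, it also has an action with that guard which changes nothing.

\begin{corollary}
For every plant, the following are equivalent.
\begin{enumerate}
\item[(a)] One finite partition of $B$ preserves the values of all PHAs over the plant.
\item[(b)] The free automaton has a finite time-abstract bisimulation.
\item[(c)] Time-abstract simulation equivalence has finite index on the free automaton.
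\item[(d)] $F$ is synchronised on a grid.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:rank} and~\ref{thm:main} give (a)$\Leftrightarrow$(d). The relation $\approx$ gives (d)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. By induction on cost, if a point passes a probe, then so does every point that simulates it. So (c) implies that there are finitely many tests, and Proposition~\ref{prop:finite} gives (d).
\end{proof}

\subsection{Non-separable flows}

As the two rooms show, a non-separable flow can be synchronised. We now prove that this happens only on small grids. Put $R_{ij}=\log(F_i/F_j)$, and let $\Lambda$ be a Lipschitz constant of all $R_{ij}$ for the maximum norm. Define
\[
\kappa=\max_{i\ne j}\;\max_{x\in B}\;\bigl|R_{ij}(x)-R_{ij}(x_i\e_i)-R_{ij}(x_j\e_j)+R_{ij}(0)\bigr| .
\]
Separable flows have $\kappa=0$. Conversely, let $\kappa=0$. Then $\log f_i(x_i)=R_{ij}(x_i\e_i)-R_{ij}(0)$ does not depend on $j$, because $R_{ij}-R_{ih}=R_{hj}$ does not depend on $x_i$. It follows that $F_i/(F_i(0)f_i)$ does not depend on $i$, so $F$ is separable. For a rational vector field, separability is thus an identity between rational functions.

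A \emph{path} is a tree in which each mode has at most one outgoing arc. It makes no random choice, so its values are $0$ or $1$.

\begin{theorem}\label{thm:fine}
Let $F$ be as in Definition~\ref{def:plant} and not separable.
\begin{enumerate}
\item[(a)] If $|C_i|>1+4\Lambda\rho^2M_i/\kappa$ for some $i$, then the plant is in case~3 of Theorem~\ref{thm:main}.
\item[(b)] There is $\delta>0$ with the following property. If consecutive thresholds of every variable are at most $\delta$ apart, then every partition that preserves the values of paths with at most $k$ modes has $2^{\Omega(k)}$ blocks. The same bound then holds for abstractions of trees with any error smaller than $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $F$ is synchronised on a grid whose longest interval has length $\varepsilon$. Let $Q$ be a cell with sides $w_i$ and $w_j$. By the mean value theorem, $F_i/F_j=w_i/w_j$ at some point of the curve of $Q$, for all values of the other variables. Hence $|R_{ij}(x)-\log w_i+\log w_j|\le\Lambda\varepsilon$ whenever $(x_i,x_j)\in Q$. We apply this to the four points in the definition of $\kappa$. The logarithms cancel, so $\kappa\le4\Lambda\varepsilon$. Also $w_i/w_j\le\rho$, so any two intervals of the grid have ratio at most $\rho^2$, and $\varepsilon\le\rho^2M_i/m_i$. Thus $|C_i|-1\le m_i\le4\Lambda\rho^2M_i/\kappa$ for all $i$. The hypothesis therefore excludes case~1, and case~2 is excluded as well.

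(b) Call a probe \emph{linear} if all its conditions are basic, except possibly one in its last step, which is defined by a linear probe. Its tree in Lemma~\ref{lem:tree} can be taken to be a path, since the last edge may lead directly to the path for that condition. If the tests of an experiment are singletons of thresholds, the probe built in Lemma~\ref{lem:pull} from a basic or linear test is linear. So Lemmas~\ref{lem:tree}, \ref{lem:pull} and~\ref{lem:gauge} hold for paths, for the cuts of these tests, and for these experiments.

Suppose that the bound fails for thresholds $C^m$ whose largest gaps tend to $0$. Lemma~\ref{lem:gauge} gives gauges $\varphi_i^m$ that are preserved by $\up_g$ for every experiment with peaks in $C^m$. We apply Lemma~\ref{lem:lip} to two consecutive thresholds and use Helly's theorem. Along a subsequence, each $\varphi_i^m$ converges to a bi-Lipschitz gauge. The convergence is uniform, because the gauges are monotone and the limit is continuous. Rounding peaks to $C^m$ approximates every return map uniformly. By Lemma~\ref{lem:sep}, $F$ is separable, a contradiction.
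\end{proof}

Once the controller can measure time, we recover the independence condition of~\cite{HHW,AsD}.

\begin{corollary}
Let $F$ be as in Definition~\ref{def:plant}, and add a clock with range $[0,1]$. If each $F_i$ depends on $x_i$ alone, then $N$ is polynomially bounded for every choice of thresholds. Otherwise, there is $m_0$ such that $N$ grows at least exponentially whenever the clock has more than $m_0$ thresholds.
\end{corollary}

\begin{proof}
Separability of $(F,1)$ means that $F_i(x)=f_i(x_i)/f_{n+1}(x_{n+1})$ for all $i\le n$. As $F$ does not depend on the clock, this holds if and only if each $F_i$ depends on $x_i$ alone. Apply Theorems~\ref{thm:sep} and~\ref{thm:fine}(a).
\end{proof}

\begin{remark}
The lower bounds are local. They apply to any class of PHAs that contains all the trees over some plant of case~3. The class may have other flows, and the flow in question may have equilibria outside the box.
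\end{remark}

\section{Conclusion}

We have classified, for Lipschitz flows with no vanishing component on a compact box, the growth of the abstractions that preserve maximal reachability probabilities. It is bounded exactly for synchronised flows, and then a region graph is such an abstraction. It is polynomial and unbounded exactly for separable flows with incommensurable constants. In all other cases it is at least exponential.

Let us relate this to earlier work. The idea of studying the continuous part of an automaton independently of its controller is due to Henzinger~\cite{Hen95}. Broucke~\cite{Bro} gives sufficient conditions, in terms of first integrals, for a non-linear automaton to have a finite bisimulation. Theorems~\ref{thm:sep} and~\ref{thm:rank} are in this line, and they use the standard arguments for regions and difference constraints. The negative results that we know of concern particular dynamics, such as skewed clocks~\cite{HKPV}, rectangular inclusions in dimension three~\cite{HK}, and clocks with irrational constants~\cite{Miller}. The last of these already shows that clock-translation yields decidability only under a condition on the constants. Our contribution is the converse direction, for all flows of Definition~\ref{def:plant} and all finite sets of thresholds.

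Three ideas come from elsewhere. Checking a condition in a random side branch is a familiar device in undecidability proofs; see for instance~\cite{Spr17}. Deriving an invariant measure from slow growth is due to Plante~\cite{Plante}. Finally, for $n=2$, separability says that the trajectories and the two families of coordinate lines form a parallelisable web. The link between this property and the closing of finite figures is classical~\cite{BB}, and it suggested our approach.

Our results concern abstractions that serve all controllers of a given size, measured as trees. A particular PHA over a plant of case~3 may still have a small abstraction, and we do not claim that its verification is undecidable. Future work includes that question, a matching upper bound in case~3, and the extension of the classification to differential inclusions and to boxes on which a component of the flow changes sign.

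\end{document}
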